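# Sharp Weight Bounds for Halfspaces over Hamming Balls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $W(n,k)$ be the largest integer weight needed to represent a halfspace exactly over $\{0,1\}^n_{\le k}$, the set of Boolean vectors with at most $k$ ones. Long and Servedio proved that $k^{\Omega(n)}\le W(n,k)\le (k+2)^{(n+1)/2}$ for $k\ge3$. We show how far their upper bound can be lowered.

Up to polynomial factors, $k+2$ can be replaced by $k$. In general it cannot be replaced by anything below $k-2$: when $k-2$ is a prime power and $n\ge 7k^4$, we construct an explicit halfspace of weight at least $(k-2)^{n/2}$. For every fixed $k\ge3$ we show that $W(n,k)^{1/n}$ converges, and we identify the limit as a supremum of normalized Mahler measures. Finally, as $k\to\infty$ we prove, uniformly in $n\ge k$, that

$$W(n,k)=\big((1+o(1))\,\kappa(1-\kappa/n)\big)^{n/2},\qquad \kappa=\min\{k,n/2\}.$$

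**Keywords:** Halfspaces, integer weights, Hamming balls, maximal determinants, Mahler measure

## 1. INTRODUCTION AND MOTIVATION

A linear classifier for text or categorical data may have millions of features, of which any one example uses a handful. The guarantees for Perceptron-like algorithms depend on the margin of the target classifier, and on Boolean data the margin is governed by the size of its integer weights. It is therefore natural to ask how much sparsity reduces those weights.

Write $\{0,1\}^n_{\le k}=\{x\in\{0,1\}^n:\sum_i x_i\le k\}$. A *halfspace* over this Hamming ball is a function on it of the form $f(x)=\mathrm{sign}(w\cdot x-\theta)$. Its *weight* is the minimum of $\max_i|w_i|$ over representations with $w\in\mathbb Z^n$. Let $W(n,k)$ be the largest weight of such a halfspace.

For $k\ge3$ this quantity is exponential in $n$, so a constant factor in the base changes it by an exponential amount. This paper is about that base.

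### 1.1 Previous Work and Our Results

**Prior work on exact representation.** Over the whole cube, Cramer's rule gives the upper bound $(n/4)^{n/2}\mathrm{poly}(n)$ [8]. Håstad [5] matched it to within $2^{o(n)}$ when $n$ is a power of two. Alon and Vu [1] obtained $n^{n/2}2^{-O(n)}$ for all $n$, and connected the problem to Boolean matrices with large inverses.

The problem on Hamming balls is due to Long and Servedio [6]. They proved that $W(n,2)=\Theta(n)$ and that $W(n,k)\le(k+2)^{(n+1)/2}$. Their lower bound concatenates copies of Håstad's function. For $k=2^{\ell+1}+1$ and suitable $n$, the constants in their Theorem 9 give $((1/8-o(1))k)^{n/2}$ as $k\to\infty$. This leaves a gap of about $8^{n/2}$, and we know of no published result that closes it.

**Prior work on sparse determinants.** Let $D(n,k)$ be the largest absolute determinant of an $n\times n$ matrix with rows in $\{0,1\}^n_{\le k}$, and let $\delta_k=\sup_n D(n,k)^{1/n}$. Ryser [12] gave an upper bound that is attained by symmetric designs. For fixed $k$, projective planes give the standard examples [3, 13], and Scheinerman [13] improved Hadamard's bound $k^{n/2}$ exponentially. A large determinant does not by itself force a large weight: $D(n,2)\ge2^{\lfloor n/3\rfloor}$, while $W(n,2)$ is linear.

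**Our results for fixed radius.** The usual argument gives $W(n,k)\le n(n+1)k^{n/2}$ (Theorem 1). Our main example (Theorem 5) is an explicit halfspace showing that

$$W(n,k)\ge q^{n/2}\qquad\text{for every prime power } q\le k-2\text{ and every } n\ge7k^4 .$$

When $k-2$ is a prime power, the correct base therefore lies between $k-2$ and $k$. For general $k$ it is $k-O(k^{0.525})$.

For every $k\ge3$ we prove that $\lambda_k=\lim_n W(n,k)^{1/n}$ exists, and we give an exact variational formula for it (Theorem 6). It follows that the growth rates of weights and determinants interlace (Corollary 7):

$$\delta_{k-1}\le\lambda_k\le\delta_k .$$

**Our results for growing radius.** For all $3\le k\le n$ we show that $W(n,k)$ and $D(n,k)$ agree to within a factor $\exp(O((n/k)\log^3n))$ (Theorem 8). We then determine $W(n,k)$ to within $2^{o(n)}$ whenever $k\to\infty$, at any rate (Theorem 9). In particular, $W(n,k)=((1+o(1))k)^{n/2}$ if $k\to\infty$ and $k=o(n)$.

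**Discussion.** A decision list has large weight because its coefficients obey a recurrence, and they grow like its dominant root. Our fixed-radius examples use recurrences with many expanding directions. The output in one direction is fed back as the input in the next, so that all the growth rates multiply. No use is made of Håstad's function.

At the other end of the range, Theorem 9 shows that radius $n/2$ is as hard as the whole cube up to $2^{o(n)}$, while radius $(1/2-c)n$ is exponentially easier for each fixed $c>0$. The lower bounds for growing radius are existential. We do not treat approximate representation.

**Preliminaries.** A *$k$-matrix* is a 0/1 matrix with at most $k$ ones in each row. Let $\chi(n,k)$ be the largest absolute value of an entry of the inverse of a nonsingular $n\times n$ $k$-matrix. Padding with an identity block shows that $D$ and $\chi$ are nondecreasing in $n$, and both are at least 1.

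We write $e_i$ for a unit vector. The volume $\mathrm{vol}(\Lambda)$ of a lattice is the square root of the Gram determinant of a basis. Throughout, $k\ge3$.

## 2. UPPER BOUNDS FOR EXACT REPRESENTATION

We first record the bounds to be matched. They combine the argument of [8, 6] with a version of Ryser's inequality. Put $\kappa=\min\{k,n/2\}$ and $\mu=\kappa(1-\kappa/n)$.

**THEOREM 1.** *For $3\le k\le n$,*

$$W(n,k)\le n(n+1)D(n,k),\qquad D(n,k)\le\min\big\{k^{n/2},\ \sqrt{n+1}\,(1+\mu)^{n/2}\big\}.$$

PROOF. For a halfspace $f$, the constraints $f(x)(w\cdot x-\theta)\ge1$ define a nonempty polyhedron containing no line. It has a vertex, which solves a nonsingular system

$$w\cdot x^i-\theta=f(x^i),\qquad i=0,\dots,n,\tag{1}$$

with each $x^i$ in the ball. Scale this solution by the absolute determinant of the system. By Cramer's rule, each weight becomes, up to sign, a determinant with two $\pm1$ columns whose other columns form a $k$-matrix. Expanding along those two columns bounds it by $n(n+1)D(n-1,k)$.

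The bound $k^{n/2}$ is Hadamard's inequality. For the other, replace the $k$-matrix $A$ by $\left(\begin{smallmatrix}1&0\\ \mathbf 1&A\end{smallmatrix}\right)$, and subtract $p=\kappa/n$ times the first column from the others. The first row has squared length at most $n+1$. A row of $A$ with $s\le k$ ones gives squared length $1+s(1-2p)+np^2\le1+\mu$. Apply Hadamard's inequality again. □

## 3. PRELIMINARIES ON INVERSES OF SPARSE MATRICES

Our examples begin as systems of linear equations, which we make sparse by adding variables. A *gate* is a new variable $z$ together with an equation $z+\sum_{y\in S}y=0$, where $S$ is a set of at most $k-1$ earlier variables.

One gate negates a variable. Two gates copy a variable, or add up to $k-1$ variables. Hence gates can compute any integer linear form. We use two bounds on their number.

* **(G1)** A sum of $K>k$ distinct variables can be rewritten as a sum of at most $k$ using $2\lceil (K-k)/(k-2)\rceil\le6K/k$ gates. Repeatedly replace $k-1$ terms by their sum.
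* **(G2)** An integer form in $m\ge k$ variables, with coefficients of magnitude at most $m$, can be computed with $O((m/k)\log m)$ gates. Write its positive and negative parts in binary, compute the $O(\log m)$ resulting subset sums, and combine them by Horner's rule.

**LEMMA 2.** *Let $U$ be a nonsingular $m\times m$ integer matrix, with rows viewed as linear forms in $m$ variables. Suppose that after $u$ gates are added, each form equals a sum of at most $k$ distinct variables. Then $U^{-1}$ is a submatrix of the inverse of a $k$-matrix of order $m+u$.*

PROOF. Let the rows of $B$ be the $m$ sums followed by the $u$ gate equations. The equation $B(y,z)=(b,0)$ says that the gates $z$ have the values determined by $y$, and that $Uy=b$. Taking $b=0$ shows that $B$ is nonsingular. Taking general $b$ shows that its inverse has upper left block $U^{-1}$. □

For example, the inverse of $\left(\begin{smallmatrix}B_1&e_ie_j^T\\0&B_2\end{smallmatrix}\right)$ contains the block $-(B_1^{-1}e_i)(e_j^TB_2^{-1})$. If $B_1,B_2$ are $k$-matrices, two gates absorb the extra 1. This gives a sparse version of the gluing in [1]:

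$$\chi(n_1+n_2+2,k)\ge\chi(n_1,k)\,\chi(n_2,k).\tag{2}$$

The first inequality in the next lemma also follows an idea of [1].

**LEMMA 3.** $\chi(n,k)\le W(n,k)\le3k(n+1)\,\chi(n+k+1,k)$.

PROOF. Let $B$ be a nonsingular $k$-matrix with rows $b_1,\dots,b_n$, and let $(y_1,\dots,y_n)$ be row $j$ of $B^{-1}$. Put $b_0=0$ and $y_0=-\sum_{i\ge1}y_i$. The points $b_0,\dots,b_n$ are affinely independent, so some affine function has value $\mathrm{sign}(y_i)\in\{-1,1\}$ at each $b_i$. Let $f$ be its sign.

In any integer representation of $f$ we may take $\theta\in\mathbb Z+\frac12$. Since $\sum_{i=0}^ny_i=0$ and $\sum_{i=0}^n y_ib_i=e_j$,

$$w_j=\sum_{i=0}^ny_i(w\cdot b_i-\theta)\ge\frac12\sum_{i=0}^n|y_i|\ge\max_i|y_i| .$$

For the second inequality, substitute $w=w'-z\mathbf 1$ and $\theta=-kz$ in (1). The forms become $w'\cdot x^i+(k-|x^i|)z$. With $k$ gates we obtain $k$ distinct variables equal to $z$, so Lemma 2 gives $\|w\|_\infty\le2(n+1)\chi(n+k+1,k)$. Multiply $(w,\theta)$ by $k$ and round the weights. The margin before rounding is at least $k$, and rounding changes each value on the ball by at most $k/2$. □

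The last tool turns volume into a large inverse. It is proved in Appendix A.

**LEMMA 4.** *Let $X$ be an $N\times(N-d)$ 0/1 matrix of full column rank, with $d\ge1$ and at most $s$ ones per row. Let $\Lambda$ be the lattice of all integer vectors in its real column space. One can append $d$ integer columns, with entries of magnitude at most $\sqrt{d+3}+s/2$, to obtain a nonsingular matrix whose inverse has an entry of magnitude at least $\mathrm{vol}(\Lambda)/\sqrt N$. Nonsingularity and the bound on the inverse persist if vectors of $\Lambda$ are added to the new columns.*

## 4. AN EXPLICIT LOWER BOUND FOR FIXED RADIUS

**THEOREM 5.** *Let $q\le k-2$ be a prime power, and put $m=q^2+q+1$ and $\Delta=(q+1)q^{(m-1)/2}$. For $n\ge\max\{k,7m\}$ there is a halfspace over $\{0,1\}^n_{\le k}$, constructible in time $\mathrm{poly}(n)$, of weight at least $\Delta^{n/m-7}$. If $n\ge7k^4$, this is at least $q^{n/2}$.*

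The idea is to apply the incidence matrix of a projective plane $2L$ times. This uses $2Lm$ variables and amplifies each of $m$ independent signals by at least $q^L$. A single signal can then pass through all $m$ channels in turn, at a cost of only $O(m)$ further variables.

**Setup.** Index the rows and columns of $A$ by the one-dimensional subspaces of $\mathbb F_q^3$, and put a 1 where two subspaces are orthogonal. Each row has $q+1$ ones, and $A^2=qI+J$, where $J$ is the all-ones matrix. The forms

$$\phi_j(y)=y_j-y_m\quad(j<m),\qquad\phi_m(y)=y_1+\dots+y_m$$

are linearly independent. They satisfy $\phi_j(A^2y)=q\,\phi_j(y)$ for $j<m$, and $\phi_m(A^2y)=(q+1)^2\phi_m(y)$.

**The construction.** Let $L=\lfloor(n/m-5)/2\rfloor\ge1$. In the variables $y\in\mathbb R^m$ and $y_*\in\mathbb R$, let $U$ consist of the $m+1$ forms

$$\phi_1(y),\qquad \phi_{j+1}(y)-\phi_j(A^{2L}y)\quad(1\le j<m),\qquad y_*-\phi_m(A^{2L}y).$$

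Set $y^0=y$, and introduce vectors $y^1,\dots,y^{2L}$ by the equations $y^{i+1}+Ay^i=0$. Since $q+1\le k-1$, these are $2Lm$ gates, and $y^{2L}=A^{2L}y$. Use $m+1$ more gates to negate $y_m$ and the coordinates of $y^{2L}$.

All but the last two forms are now sums of at most $4\le k$ variables. The last two have at most $m+2$ terms, and by (G1) each needs at most $m$ gates. The total number of variables is at most $2Lm+4m+2\le n$.

Let $B$ be the matrix from Lemma 2, padded to order $n$. Our halfspace is the one that the proof of Lemma 3 associates with the row of $B^{-1}$ indexed by $y_*$. Computing it requires solving two linear systems.

**The analysis.** In the coordinates $\phi_1(y),\dots,\phi_m(y),y_*$, the matrix $U$ is bidiagonal with unit diagonal. So it is nonsingular, and the solution of $U(y,y_*)=e_1$ has

$$y_*=q^{L(m-1)}(q+1)^{2L}=\Delta^{2L}\ge\Delta^{n/m-7}.$$

Lemmas 2 and 3 give the first bound. If $n\ge7k^4\ge7m(m+1)$, then $(m+1)(n/m-7)\ge n$. Since $\Delta\ge q^{(m+1)/2}$, the second bound follows. □

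For large $x$ there is a prime in $[x-x^{0.525},x]$ [2]. Hence $W(n,k)\ge(k-O(k^{0.525}))^{n/2}$ for all large $k$ and all $n\ge7k^4$.

## 5. THE GROWTH RATE FOR FIXED RADIUS

Section 4 used the fact that $A^2$ has a rational eigenbasis. We now show that every sparse recurrence can be exploited, and that the best rate obtainable in this way is the true one.

A *$k$-pattern of order $m$* is an $m\times m$ matrix $A(t)$ of polynomials with 0/1 coefficients, having at most $k$ monomials in total in each row and nonzero determinant. For nonzero $P\in\mathbb Z[t]$, let $c(P)$ be its content, the greatest common divisor of its coefficients. Let

$$M(P)=\exp\int_0^1\ln|P(e^{2\pi i\alpha})|\,d\alpha$$

be its Mahler measure. By Jensen's formula, $M(P)$ is at least the magnitude of both the leading and the constant coefficient.

**THEOREM 6.** *For every $k\ge3$ the limit $\lambda_k=\lim_{n\to\infty}W(n,k)^{1/n}$ exists, and*

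$$\lambda_k=\sup\left(\frac{M(\det A)}{c(\det A)}\right)^{1/m},$$

*where the supremum is over all $m$ and all $k$-patterns $A$ of order $m$.*

For instance, the $1\times1$ pattern $1+t+t^3$ gives $\lambda_3\ge1.465$, the rate of the decision list recurrence in [6]. A constant pattern gives only 1, however large its determinant. One more monomial per row removes this obstruction.

**COROLLARY 7.** *For every $k\ge3$ we have $\delta_{k-1}\le\lambda_k\le\delta_k$. If $k-2$ is a prime power, then $k-2<\lambda_k^2\le k$.*

PROOF. If $A$ is a square $(k-1)$-matrix, then $A+tI$ is a $k$-pattern. Its determinant is monic and has constant term $\det A$, so $\lambda_k\ge\delta_{k-1}$. The other claims follow from Theorems 1 and 5, since $\Delta>q^{m/2}$. □

Here is the plan for the lower bound in Theorem 6. Unrolling the pattern $L$ times gives a lattice of volume at least $(M/c)^L$, whose codimension does not depend on $L$. Lemma 4 then produces a large inverse by adding a bounded number of columns. These columns may meet every row, so we first move their entries into a small fraction of the rows, and spend gates only there.

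**Proof of Theorem 6.** Let $\sigma\ge1$ be the supremum. It is finite because $|\det A(t)|\le k^m$ on the unit circle. By Lemma 3 it suffices to show that $\chi(n,k)^{1/n}\to\sigma$.

**The upper bound.** Let $B$ be a $k$-matrix with $|(B^{-1})_{ij}|=\chi(n,k)$. The matrix $B+te_je_i^T$ has determinant

$$P(t)=\det B\cdot\big(1+t(B^{-1})_{ij}\big).$$

If row $j$ has $k+1$ monomials, replace two of its constant terms by their sum, using two gates. Eliminating the gate variables shows that the determinant is unchanged up to sign. We obtain a $k$-pattern of order at most $n+2$. Since $c(P)\le|\det B|$ and $M(P)\ge|\det B|\,\chi(n,k)$, it follows that $\chi(n,k)\le\sigma^{n+2}$.

**Unrolling a pattern.** Fix a $k$-pattern $A$ of order $m$, with entries of degree at most $g$, where $g\ge1$. Put $P=\det A$, $c=c(P)$ and $d=mg$.

Let $X$ be the matrix of the map $v\mapsto Av$, from vectors of polynomials of degree less than $L$ to those of degree less than $L+g$. It is a $k$-matrix with $N=mL+d$ rows and $mL$ independent columns. Let $\Lambda$ be as in Lemma 4. We claim that

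$$\mathrm{vol}(\Lambda)\ge(M(P)/c)^L.\tag{3}$$

First, $\det(X^TX)\ge M(P)^{2L}$. This is Szegő's inequality for block Toeplitz determinants, and we recall its proof. On the unit circle let $F=A^*A$. View a unit eigenvector $v$ of $X^TX$ as a vector of polynomials. Its eigenvalue is $\int v^*Fv$, and by concavity the logarithm of this is at least $\int v^*(\ln F)v$. Any orthonormal basis satisfies $\sum_v v(t)v(t)^*=L\cdot I$ on the circle, because the monomial basis does. Summing over an eigenbasis gives

$$\ln\det(X^TX)\ge L\int\mathrm{tr}\ln F=2L\ln M(P).$$

Second, the lattice generated by the columns of $X$ has index at most $c^L$ in $\Lambda$. This index is the gcd of the maximal minors of $X$. Let $E$ be the $mL\times N$ matrix that evaluates a vector of polynomials at indeterminates $\tau_1,\dots,\tau_L$. By the Vandermonde formula,

$$\det(EX)=\pm\prod_iP(\tau_i)\prod_{i<j}(\tau_j-\tau_i)^m .$$

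By Gauss's lemma this polynomial has content $c^L$. By Cauchy–Binet, the index divides all its coefficients. This proves (3).

Lemma 4 now appends $d$ columns to $X$, with entries bounded independently of $L$. The inverse of the resulting matrix has an entry of magnitude at least $(M(P)/c)^L/\sqrt N$.

**Thinning the new columns.** Let $P_0=P/c$, which has degree at most $d$. Since $Pe_i=A\,\mathrm{adj}(A)e_i$, we have

$$t^jP_0\,e_i\in\Lambda\qquad(1\le i\le m,\ \ 0\le j<L-d).\tag{4}$$

Fix $T\ge1$. The polynomials $t^jP_0$ with $0\le j<T+d$ have all their exponents in $[0,T+2d)$. We claim that their coefficient vectors, restricted to the middle window $[d,d+T)$, generate $\mathbb Z^T$.

It is enough to show that they span modulo each prime $p$. Since $c(P_0)=1$, there is a least exponent $a\le d$ whose coefficient in $P_0$ is nonzero modulo $p$. The choices $j=d-a,\dots,d-a+T-1$ give a triangular matrix modulo $p$ with nonzero diagonal. This proves the claim.

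Cut the exponents $0,\dots,L-1$ into segments of length $T+2d$ and a remainder. By the claim and (4), adding vectors of $\Lambda$ makes each new column vanish on the middle window of every segment. The correction for a segment is supported inside it and depends only on finitely many bounded entries. So all entries stay below a constant $K$ depending only on $A$, $k$ and $T$. Afterwards the new columns meet at most $2dmL/T+O(1)$ rows, where $O(1)$ is independent of $L$.

**Counting gates.** In each of those rows, the new columns contribute one of at most $(2K+1)^d$ forms in the $d$ new variables. Compute all these forms once, with $O(1)$ gates. Each affected row is then a sum of at most $k+1$ variables and needs at most two more gates. Lemma 2 gives

$$\chi\big(\lceil mL(1+4d/T)\rceil+O(1),\,k\big)\ge(M(P)/c)^L/\sqrt N .$$

Let $L\to\infty$, using the monotonicity of $\chi$, and then let $T\to\infty$. We obtain $\liminf_n\chi(n,k)^{1/n}\ge(M(P)/c)^{1/m}$. Taking the supremum over patterns proves Theorem 6. □

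## 6. LOWER BOUNDS FOR GROWING RADIUS

The preceding constructions repeat a block many times, so they need $n$ to be much larger than $k$. The next theorem covers the complementary range.

**THEOREM 8.** *There is an absolute constant $C$ such that for all $3\le k\le n$,*

$$W(n,k)\ge\chi(n,k)\ge D(n,k)\exp\big(-C(n/k)\log^3n\big).$$

Combined with (2) and a construction of matrices with large determinant, it matches Theorem 1 at every growing radius.

**THEOREM 9.** *For every $\varepsilon\in(0,1)$ there is a $k_0$ such that for all $n\ge k\ge k_0$,*

$$\big((1-\varepsilon)\mu\big)^{n/2}\le W(n,k)\le\big((1+\varepsilon)\mu\big)^{n/2},$$

*where $\mu=\kappa(1-\kappa/n)$ and $\kappa=\min\{k,n/2\}$.*

The proofs are in Appendices B and C.

### 6.1 Proof Sketch of Theorem 8

We would like to delete a few rows from a matrix of maximal determinant and apply Lemma 4 to the transpose. The difficulty is that the remaining rows may generate a sublattice of enormous index in $\Lambda$. This is the loss measured by the content in Theorem 6.

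We therefore replace the rows one at a time, keeping them independent modulo every prime. When $d$ dimensions remain, it suffices to alter $O((n/d)\log n)$ entries of a candidate row. If the candidate maximizes the determinant given the other rows, the relative loss is $O((n/dk)\log n)$. These losses form a harmonic sum. The last few rows may have more than $k$ ones, and we shorten them with gates.

## 7. CONCLUSION

When $k-2$ is a prime power, the base $k+2$ in the bound of Long and Servedio can be lowered by at least 2 and by less than 4. When $k\to\infty$, the correct base is asymptotic to $\kappa(1-\kappa/n)$.

Theorem 6 does not give a closed form for $\lambda_k$, and we do not know whether the decision list attains $\lambda_3$. We also do not know whether $\lambda_k^2=k-O(1)$ for all $k$. By Corollary 7, this is equivalent to the statement that $\delta_k^2=k-O(1)$ for all $k$.

## APPENDIX

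## A. PROOF OF LEMMA 4

Let $V_0$ be the column space of $X$. We choose $b_1,\dots,b_d\in\mathbb Z^N$ in order, putting $V_j=V_{j-1}+\mathbb Rb_j$ and $h_j=\mathrm{dist}(b_j,V_{j-1})$. Since $V_{j-1}$ is rational, the projection $\Gamma$ of $\mathbb Z^N$ onto $V_{j-1}^\perp$ is a lattice. It is generated by vectors of length at most 1.

Suppose $j<d$, so that $\Gamma$ has rank at least 2. Let $u$ be a shortest nonzero vector of $\Gamma$, and let $v\in\Gamma$ have the least positive distance from $\mathbb Ru$. Both $\|u\|$ and this distance are at most 1, so some point $v+iu$, with $i\in\mathbb Z$, has length in $[1,2]$. By the choice of $v$, this point is not a proper multiple of a vector of $\Gamma$. Let $b_j$ be an integer vector projecting to it. For $j=d$, let $b_j$ project to a generator of $\Gamma$, so that $h_d\le1$.

In both cases $\mathbb Z^N\cap V_j=(\mathbb Z^N\cap V_{j-1})+\mathbb Zb_j$. Therefore $\mathrm{vol}(\Lambda)\,h_1\cdots h_d=1$, and $1/h_d\ge\mathrm{vol}(\Lambda)$. The last row of the inverse of $(X\,|\,b_1\cdots b_d)$ has length $1/h_d$, so it contains the required entry. Adding vectors of $\mathbb Z^N\cap V_{j-1}$ to $b_j$ changes none of this.

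It remains to bound the entries, which is the usual size reduction. Subtract multiples of $b_{j-1},\dots,b_1$ from $b_j$, in that order, to arrange

$$\mathrm{dist}(b_j,V_0)^2\le h_j^2+\tfrac14\sum_{i<j}h_i^2\le d+3.$$

Then subtract an integer combination of the columns of $X$, so that the component of $b_j$ in $V_0$ is $X\alpha$ with $\|\alpha\|_\infty\le1/2$. The entries of $X\alpha$ have magnitude at most $s/2$. □

## B. PROOF OF THEOREM 8

Call a list of integer vectors *primitive* if it is linearly independent modulo every prime. Such a list is a basis of the lattice of all integer vectors in its span. Let $m$ be sufficiently large, and put $h=\lceil3\log_2m\rceil$.

The next proof uses Odlyzko's bound on the probability of lying in a subspace [10]. It also restricts attention to the prime divisors of a nonzero minor, as Nguyen and Paquette [9] do for random matrices.

**LEMMA 10.** *Let $a_1,\dots,a_r\in\{0,1\}^m$ be primitive, with $d=m-r\ge8h$, and let $\omega_1,\dots,\omega_m>0$. There is a set $T$ of coordinates with*

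$$\sum_{j\in T}\omega_j\le\frac{16h}{d}\sum_{j=1}^m\omega_j$$

*such that every $a\in\{0,1\}^m$ can be changed within $T$ to a Boolean vector $x$ for which $a_1,\dots,a_r,x$ is primitive.*

PROOF. Call a set $S$ of coordinates *free* over a field if the $a_i$ and the $e_j$, $j\in S$, are together linearly independent over it. There is a free set of size $d$ over $\mathbb Q$ and over each $\mathbb F_p$. If $S$ is free and the coordinates of $x$ outside $S$ are fixed, then at most one Boolean assignment to $S$ puts $x$ in the span of the $a_i$. Also, a nonzero 0/1 determinant of order at most $m$ has at most $m^2$ prime divisors.

Fix a free set $S_0$ of size $d$ over $\mathbb Q$, and let $\Delta\ne0$ be the determinant of the corresponding basis. Then $S_0$ is free modulo every $p\nmid\Delta$. For each $p\mid\Delta$, fix a free set $S_p$ of size $d$ over $\mathbb F_p$.

Put each coordinate in $T$ independently with probability $8h/d$. By Markov's inequality, the stated bound holds with probability at least $1/2$. By Chernoff's bound, a given set of size $d$ meets $T$ in fewer than $2h$ points with probability at most $e^{-9h/4}\le m^{-3}$. So we may fix a $T$ that satisfies the bound and meets $S_0$ and every $S_p$ in at least $2h$ points. Choose disjoint $H_1,H_2\subseteq T\cap S_0$ of size $h$.

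Let $x$ be uniformly random on $T$ and equal to $a$ elsewhere. We exclude three events.

1. The vector $x$ lies in the span of the $a_i$ modulo some $p\mid\Delta$. Using the free sets $T\cap S_p$, this has probability at most $m^22^{-h}$.

2. The vector $x$ lies in the rational span of the $a_i$ and the $e_j$, $j\in H_2$. Since $H_1\cup H_2$ is free, the randomness on $H_1$ bounds the probability by $2^{-h}$. This event does not depend on the coordinates in $H_2$.

3. Event 2 fails, but $x$ lies in the span of the $a_i$ modulo some $p\nmid\Delta$. Condition on the coordinates outside $H_2$. When event 2 fails, the matrix with rows $a_1,\dots,a_r,x$ has a nonzero maximal minor avoiding the columns $H_2$. This minor is fixed by the conditioning, and $p$ must divide it. For each of these at most $m^2$ primes, $H_2$ is free because $p\nmid\Delta$. So the probability is at most $m^22^{-h}$.

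The total probability is less than 1. □

**Replacing the rows.** Suppose $3\le k\le m$, and start with a $k$-matrix of order $m$ and absolute determinant $D(m,k)$. We replace its first $m-100h$ rows in order, keeping the replaced rows primitive. Suppose $r$ rows have been replaced, and put

$$d=m-r,\qquad K=\max\{k,\lceil100hm/d\rceil\}\le m,\qquad\epsilon=\frac{48hm}{dK}<\frac12 .$$

Let $\ell(x)=\sum_j\ell_jx_j$ be the determinant when row $r+1$ is replaced by $x$. Let $G$ be the maximum of $|\ell|$ on $\{0,1\}^m_{\le K}$. It is at least the current absolute determinant. Changing the sign of $\ell$ if necessary, choose $a$ in this ball with $\ell(a)=G$.

Among any $K$ coefficients of $\ell$, the positive ones sum to at most $G$ and the negative ones to at least $-G$. Averaging gives $\sum_j|\ell_j|\le2Gm/K$. Lemma 10, applied with $\omega_j=|\ell_j|+G/K$, yields a set $T$ with

$$\sum_{j\in T}|\ell_j|+\frac{|T|\,G}{K}\le\epsilon G .$$

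In particular $|T|<K$. If $a$ has more than $K-|T|$ ones, keep only the $K-|T|$ with the largest coefficients. In either case we now have $\ell(a)\ge(1-|T|/K)G$. Change $a$ within $T$ as in Lemma 10. The resulting $x$ has at most $K$ ones, extends the primitive list, and satisfies

$$\ell(x)\ge(1-\epsilon)G\ge e^{-2\epsilon}G .$$

Use $x$ as row $r+1$. The sum of the values of $\epsilon$ over all steps is $O((m/k)\log^2m)$.

**Completing the matrix.** Delete the last $100h$ rows, each of length at most $\sqrt m$. The remaining rows are primitive, and their lattice has volume at least $D(m,k)\exp(-O((m/k)\log^2m))$. Apply Lemma 4 to the transpose. This appends $100h$ integer rows with entries of magnitude at most $m$.

By (G2), the appended rows cost $O((m/k)\log^2m)$ gates. By (G1), the replaced rows with more than $k$ ones cost at most $\sum_d6\lceil100hm/d\rceil/k$ gates, which is of the same order. Lemma 2 now gives an absolute constant $C_0$ such that, for every integer $u\ge C_0(m/k)\log^2m$,

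$$\chi(m+u,k)\ge D(m,k)\exp\big(-C_0(m/k)\log^2m\big).\tag{5}$$

**Returning to $n$ variables.** We may assume that $n$ is large, by increasing $C$. Put $u=\lceil2C_0(n/k)\log^2n\rceil$, so that $k^u=\exp(O((n/k)\log^3n))$. If $u>n/2$, then $D(n,k)\le k^u$, and the theorem follows from $\chi\ge1$.

Otherwise apply (5) with $m=n-u$ and radius $k'=\min\{k,m\}\ge k/2$. Expanding a determinant along $u$ successive rows gives $D(n,k)\le k^uD(m,k')$. Since $\chi(n,k)\ge\chi(n,k')$, the theorem follows. □

## C. PROOF OF THEOREM 9

We need 0/1 matrices of a prescribed density whose singular values are mostly equal. The last step of the construction below follows McFarland's construction of difference sets [7], with a hypergraph matching in place of his family of hyperplanes.

We use the following theorem of Frankl, Rödl and Pippenger [4, 11]. For all $r\ge2$ and $\eta>0$ there is a $\beta>0$ with this property: every $r$-uniform, $\Delta$-regular hypergraph with $\Delta\ge1/\beta$, in which each pair of vertices lies in at most $\beta\Delta$ edges, has a matching covering at least a $1-\eta$ fraction of its vertices.

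For a function $F$ on a finite abelian group, its *group matrix* is $(F(x-y))_{x,y}$. The singular values of this matrix are the magnitudes of the character sums of $F$.

**LEMMA 11.** *Let $p\in(0,1)$ be a dyadic rational and let $\eta>0$. For arbitrarily large $N$ there is a 0/1 matrix of order $N$ with row sums $pN$, at least $(1-\eta)N$ of whose singular values are at least $\sqrt{p(1-p)N}$.*

PROOF. We first construct $f:\mathbb F_2^s\to\{0,1\}$ of mean $p$, each of whose nonconstant Fourier coefficients is zero or $\pm$ a power of 2. Use induction on the denominator, starting from the constant functions 0 and 1. If $p$ has reduced denominator $2^j$, take functions $f^\pm$ of means $p\pm2^{-j}$ on disjoint variables, and let a new bit select between them. The coefficient of the new bit is $\pm2^{-j}$. Every other nonzero nonconstant coefficient is $\pm\frac12$ times one of $f^+$ or $f^-$.

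Next we equalize these coefficients. Let $\Xi_0$ be the set of nonzero $\xi$ with $\hat f(\xi)\ne0$, and put $R_\xi=s-\log_2|\hat f(\xi)|$. For each $\xi\in\Xi_0$, take variables $u_\xi,v_\xi\in\mathbb F_{2^{R_\xi}}$ and an $\mathbb F_2$-linear surjection $\psi_\xi:\mathbb F_{2^{R_\xi}}\to\xi^\perp$. Define

$$g(a,u,v)=f\Big(a+\sum_{\xi\in\Xi_0}\psi_\xi(u_\xi v_\xi)\Big)=p+\sum_{\zeta\in\Xi_0}\hat f(\zeta)(-1)^{\zeta\cdot a}\prod_{\xi\ne\zeta}(-1)^{\zeta\cdot\psi_\xi(u_\xi v_\xi)} .$$

For $\xi\ne\zeta$, the exponent $\zeta\cdot\psi_\xi(u_\xi v_\xi)$ is a nondegenerate bilinear form. So all Fourier coefficients of that factor are $\pm2^{-R_\xi}$. Different $\zeta$ contribute disjoint sets of frequencies. Hence every nonzero nonconstant coefficient of $g$ has magnitude $\gamma=2^{s-\sum_\xi R_\xi}$. Let $\Xi$ be the set of their frequencies. By Parseval's identity, $|\Xi|\gamma^2=p(1-p)$.

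Finally, for large $b$ consider the hypergraph on $\mathbb F_2^b\setminus\{0\}$ whose edges are the images of $\Xi$ under injective linear maps. The general linear group is transitive on ordered pairs of distinct vertices. So the hypergraph is regular, and its ratio of codegree to degree is $(|\Xi|-1)/(2^b-2)$. If $|\Xi|\ge2$, the codegree is at least 1, so the degree tends to infinity with $b$. The matching theorem then gives disjoint images $T_1\Xi,\dots,T_L\Xi$ covering at least $(1-\eta)2^b$ points. For $|\Xi|=1$ this is immediate.

On $\mathbb Z_L\times\mathbb F_2^b$, a group of order $N=L2^b$, put $F(j,x)=g(T_j^Tx)$. This function has mean $p$. Each covered frequency occurs in exactly one $F(j,\cdot)$. Paired with any character of $\mathbb Z_L$, it gives a character sum of magnitude $2^b\gamma$. Since $L|\Xi|\le2^b$, we have $4^b\gamma^2\ge p(1-p)N$. The group matrix of $F$ is as required. □

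**LEMMA 12.** *If $n\to\infty$ and $k/n\to\alpha>0$, then $D(n,k)\ge((1-o(1))\mu)^{n/2}$.*

PROOF. Fix a dyadic $p$ with $0<p<\min\{\alpha,1/2\}$ and a small $\eta>0$. Take a matrix $B$ from Lemma 11, of order $N\ge1/\eta$. Let $Q$ be the largest prime with $Q\equiv1\pmod N$ and $QN\le n$. By the prime number theorem for progressions, $QN=(1-o(1))n$.

Choose a surjective homomorphism $\iota:\mathbb F_Q^*\to\mathbb Z_N$. Let $H$ be the group matrix of the indicator of $\{(x,\iota(x)):x\ne0\}$ in $\mathbb F_Q\times\mathbb Z_N$. All but at most $Q+N$ of its character sums are Gauss sums of magnitude $\sqrt Q$. Each row of $H$ has at most one 1 in each block $\{x\}\times\mathbb Z_N$. So $A=H(I_Q\otimes B)$ is a 0/1 matrix with row sums at most $pn$, and $pn\le k$ for large $n$.

The matrix $I_Q\otimes B$ expands lengths by at least $\sqrt{p(1-p)N}$ on a subspace of codimension at most $\eta QN$. The matrix $H$ expands by $\sqrt Q$ on a subspace of codimension at most $Q+N$. Intersect the first subspace with the preimage of the second. For large $n$ this shows that $A$ has at least $r=\lceil(1-3\eta)n\rceil$ singular values of size at least $\sqrt\nu$, where $\nu=(1-\eta)p(1-p)n$.

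The principal $r\times r$ minors of $AA^T$ therefore sum to at least $\nu^r$. So some $r$ rows of $A$ have Gram determinant at least $\nu^r/\binom nr$. Pad these rows with zeros to length $n$.

A uniformly random Boolean vector $x$ with exactly $s=\lfloor pn\rfloor$ ones satisfies, for large $n$,

$$\mathbf E[xx^T]\succeq\frac{s(n-s)}{n(n-1)}I\succeq\frac\nu nI .$$

Thus, for any subspace of codimension $i$, some such $x$ has squared distance at least $i\nu/n$ from it. Add the remaining $j=n-r\le3\eta n$ rows greedily. Using $\binom nj\le n^j/j!$ and $j!\ge(j/e)^j$, we get

$$D(n,k)^2\ge\nu^n\binom nj^{-1}\frac{j!}{n^j}\ge\nu^n(3\eta/e)^{6\eta n}.$$

Let $\eta\to0$ and $p\to\min\{\alpha,1/2\}$. □

**Proof of Theorem 9.** The upper bound follows from Theorem 1, since $\mu\ge k/4$. For the lower bound, it suffices by Lemma 3 and compactness to prove

$$\chi(n,k)\ge((1-o(1))\mu)^{n/2}\tag{6}$$

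along each sequence with $k\to\infty$ and $k/n\to\alpha\in[0,1]$.

If $\alpha>0$, then (6) follows from Theorem 8 and Lemma 12. By compactness again, it holds uniformly when $k/n$ is bounded away from zero.

If $\alpha=0$, fix an integer $R\ge3$ and write $n=\sum_i(n_i+2)$ with $Rk\le n_i\le3Rk$. There are at most $n/k$ terms. The previous case and (2) give

$$\chi(n,k)\ge\prod_i\chi(n_i,k)\ge\big((1-o(1))(1-1/R)\,k\big)^{n/2-n/k}.$$

Here $k^{n/k}=e^{o(n)}$ and $\mu\le k$. Letting $R\to\infty$ proves (6). □

## D. REFERENCES

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

[2] R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.*, 83:532–562, 2001.

[3] H. Bruhn and D. Rautenbach. Maximal determinants of combinatorial matrices. arXiv:1711.09935, 2017.

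[4] P. Frankl and V. Rödl. Near perfect coverings in graphs and hypergraphs. *European J. Combin.*, 6:317–326, 1985.

[5] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7:484–492, 1994.

[6] P. M. Long and R. A. Servedio. Low-weight halfspaces for sparse Boolean vectors. In *ITCS*, pages 21–36, 2013. Journal version: *SIAM J. Discrete Math.*, 28:1035–1061, 2014. Theorem numbers refer to the conference version.

[7] R. L. McFarland. A family of difference sets in non-cyclic groups. *J. Combin. Theory Ser. A*, 15:1–10, 1973.

[8] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Institute*, 271:376–418, 1961.

[9] H. H. Nguyen and E. Paquette. Surjectivity of near square random matrices. arXiv:1802.00001, 2018.

[10] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 47:124–133, 1988.

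[11] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory Ser. A*, 51:24–42, 1989.

[12] H. J. Ryser. Maximal determinants in combinatorial investigations. *Canad. J. Math.*, 8:245–249, 1956.

[13] D. Scheinerman. Maximal determinants of sparse zero-one matrices. arXiv:1902.09644, 2019.
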